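\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\new}[1]{{\em #1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rmax}{\mathbb{R}_{\max}}
\newcommand{\rmaxb}{\overline{\R}_{\max}}
\newcommand{\zero}{\varepsilon}
\newcommand{\set}[2]{\{#1\mid\,#2\}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\title[Nullstellensatz and Undecidability Theorems]
{Nullstellensatz and Undecidability Theorems in Max-Plus Semimodules over Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study finite systems of two-sided max-plus linear equations whose
coefficients are polynomials over a group $G$, and whose $n$ unknowns are
series over $G$ with values in $\R\cup\{-\infty\}$. We ask whether a system
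with a nonzero solution has an exponential one. For $G=\Z^d$ and $n=1$, this is
the tropical Nullstellensatz of Grigoriev and Podolskii. We show that it is
true of all systems in $n$ unknowns exactly when the commutator subgroup of $G$
is locally finite and either $n=1$ or the abelianization of $G$ has rank at
most one. Over $\Z^d$, it is true for every $n$ if the solution has
subquadratic growth, and the exponent two is optimal when $d,n\geq2$. Without a
growth condition, the existence of a nonzero solution is undecidable over
$\Z^4$, and the existence of a real-valued solution is undecidable over $\Z^3$.
In these two cases, unsolvability cannot be characterized by finite,
effectively checkable certificates.
\end{abstract}
\maketitle

\section{Introduction}
This paper is about linear equations over the max-plus semiring of a group,
and about the extent to which they obey a Nullstellensatz.

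We write $\rmax$ for $\R\cup\{-\infty\}$, with $a\oplus b=\max(a,b)$ as addition
and $a+b$ as multiplication. A \new{series} over a group $G$ is a map
$G\to\rmax$, and a \new{polynomial} is a series which equals $-\infty$ outside a
finite set. A finite system of linear equations with polynomial coefficients, in
unknown series $x_1,\dots,x_n$, amounts to finitely many conditions of the form
\begin{equation}\label{e-rule}
x_i(g)\leq \max_{(j,s,a)\in E}\big(a+x_j(gs)\big)\;,\qquad\forall g\in G\;,
\end{equation}
where $E$ is a finite set of triples (see \S\ref{sec-systems}). The simplest
nonzero solutions are the \new{exponential} ones,
\[
x_i(g)=v_i+\chi(g)\;,
\]
where $\chi:G\to\R$ is a group morphism and $v\in\rmax^n$ has at least one finite
entry. When $G=\Z$, such systems describe timed event graphs \citep{bcoq}, and
exponential solutions are their stationary regimes. When $G=\Z^d$, they are
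partial difference equations with constant coefficients.

\citet{cgq} showed that the semiring $\rmaxb[[G]]$ of series with values in
$\R\cup\{\pm\infty\}$ is reflexive for every group $G$. By their separation
theorem, every complete subsemimodule of $\rmaxb[[G]]^n$ is therefore cut out by
linear equations. We consider the question which arises in the other direction:
when do given equations have a nonzero solution? In the completed semiring the
answer is easy, because each coordinate of the greatest solution is identically
$+\infty$ or identically $-\infty$. The question becomes substantial once the
value $+\infty$ is excluded, as it is throughout this paper.

Over the complex numbers, a linear system with constant coefficients on $\Z^d$
has a nonzero solution only if it has an exponential one, whatever the number of
unknowns. This is Hilbert's Nullstellensatz for modules, read through duality;
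see \citet{lefranc} and \citet{oberst}. The max-plus statement for one unknown
series was conjectured by \citet{grigoriev} and proved by \citet{gp}. In that
case, the system is given by the infinite Macaulay matrix of a family of
polynomials, and exponential solutions correspond to common roots.

We determine what happens for several unknowns and for other groups. The answer
has three parts.

First, over $\Z^d$ and for any $n$, a system has an exponential solution as soon
as it has a nonzero solution with $x_i(k)\leq o(|k|^2)$
(Theorem~\ref{th-quad} and Corollary~\ref{cor-null}). This growth condition has no
counterpart over a field, or when $n=1$, and it is optimal. In
\S\ref{sec-2d} we give a system in two unknowns over $\Z^2$ which has a solution
of quadratic growth and no exponential solution.

Second, let $G$ be any group. Every system in $n$ unknowns with a nonzero solution
has an exponential one if, and only if, the commutator subgroup $[G,G]$ is locally
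finite and either $n=1$ or $G/[G,G]$ has rank at most one
(Theorem~\ref{th-groups}).

Third, the failure cannot be repaired in general. For systems with integer
coefficients and a fixed, sufficiently large number of unknowns, the existence of
a nonzero solution is undecidable over $\Z^4$, and so is the existence of a
real-valued solution over $\Z^3$ (Theorem~\ref{th-undec}). In both cases the
unsolvable systems are not recursively enumerable. Hence no Nullstellensatz can
characterize them by finite certificates that an algorithm checks, whatever
form the certificates take.

The closest earlier results are the theorem of Grigoriev and Podolskii and its
sparse refinement by \citet{abg}. Both concern one unknown series, and both give
explicit degree bounds, which we do not try to match. Their proofs lift a
Minkowski sum of Newton polytopes, and the barrier of \S\ref{sec-barrier} is a
variant of this idea. With several unknowns, monomials have to be replaced by the
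circuits of a graph. The path which is left over when circuits are removed from a
walk creates an error proportional to the slope of the barrier, and the quadratic
threshold comes from this error. For the finite dimensional step, we use the link
with mean payoff games of \citet{agg}. In a different direction, \citet{lms}
obtain a joint eigenvector for a nilpotent group acting on an Archimedean
idempotent space; the solution spaces considered here are subject to no such
hypothesis. Decidability results in one space dimension were obtained by
\citet{zr} for precedence constraints, which are conditions~\eqref{e-rule} with
one term on the right, and by \citet{abdulla} for one-counter energy games. The
latter work also proves undecidability results, for games with a prescribed
initial configuration. Our systems are translation invariant and have no boundary
data, so that a computation cannot be anchored at an origin. We store it in a
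direction at infinity instead.

\section{Preliminaries}
\subsection{Linear Systems over Group Semirings}\label{sec-systems}
We denote by $\zero$ the series, or the vector of series, which is identically
$-\infty$. The \new{support} of a series is the set on which it is finite. The
product of a series $x$ by a polynomial $a$ is
$(xa)(g)=\max_s\big(x(gs^{-1})+a(s)\big)$. We consider finitely many equations
$\bigoplus_j x_ja_j=\bigoplus_j x_jb_j$, with polynomials $a_j,b_j$.

Such an equation says that each term of either side is at most the other side.
After a change of the variable $g$, each of these inequalities takes the
form~\eqref{e-rule}, with $E$ a finite subset of $\{1,\dots,n\}\times G\times\R$ and
$\max\varnothing=-\infty$. We call~\eqref{e-rule} a \new{rule} at $i$. Conversely, an
inequality $\alpha\leq\beta$ is the equation $\alpha\oplus\beta=\beta$. From now on, a
\new{system} is therefore a finite family of rules. By adding the trivial rules
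$x_i(g)\leq x_i(g)$, we assume that there is a rule at every $i$. Equations which
require a maximum to be attained twice are a special case: they say that each term
is at most the maximum of the others.

The set of solutions is stable by left translations, by the addition of a real
constant, and by arbitrary suprema, provided that these do not take the value
$+\infty$. A solution is \new{nonzero} if it differs from $\zero$, and
\new{real-valued} if all the $x_i(g)$ are finite.

\begin{lem}\label{lem-real}
Let $G$ be countable. If a system has a solution $x$ with $x_i\neq\zero$ for all
$i$, then it has a real-valued solution.
\end{lem}
\begin{proof}
Let $g_1,g_2,\dots$ enumerate $G$. Choose $c_m\in\R$ such that
$c_m+x_i(g_mg_l)\leq0$ for all $i$ and all $l\leq m$. Then
$y_i(g)=\sup_m\big(c_m+x_i(g_mg)\big)$ is finite for all $i,g$, and $y$ is a solution.
\end{proof}
In particular, for one unknown over $\Z^d$, the two notions of solvability agree.

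\subsection{Exponential Solutions and Policies}\label{sec-policies}
By the \new{rank} of $G$ we mean the torsion-free rank of $G/[G,G]$. Fix a system,
and let $H$ be the subgroup generated by the elements $s$ occurring in its rules.
Let $N$ consist of the elements of $H$ which have finite order modulo $[G,G]$. The
group $H/N$ is finitely generated and free abelian, so there is a morphism
\[
\pi:H\to\Z^d
\]
with kernel $N$. We take $d=1$ when $G$ has rank at most one, and we take the
inclusion for $\pi$ when $G=\Z^d$. Since $\R$ is divisible, the restrictions to $H$ of
the morphisms $G\to\R$ are exactly the maps $\lambda\cdot\pi$, with
$\lambda\in\R^d$. So there is an exponential solution if, and only if, for some
$\lambda\in\R^d$ the inequalities
\begin{equation}\label{e-finite}
v_i\leq\max_{(j,s,a)\in E}\big(a+\lambda\cdot\pi(s)+v_j\big)\;,
\end{equation}
one for each rule, have a nonzero solution $v\in\rmax^n$.

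A \new{policy} $\sigma$ selects one rule at each $i$. It defines a directed graph
on $\{1,\dots,n\}$: each triple $(j,s,a)$ of the rule selected at $i$ gives an arc
from $i$ to $j$, with \new{weight} $a$ and \new{displacement} $\pi(s)$. Circuits are
always elementary, and loops count as circuits. We denote by $a(c)$ and $u(c)$ the
total weight and the total displacement of a circuit $c$.

For fixed $\lambda$, the next lemma is a form of the duality theorem for mean payoff
games, see \citet{agg}. We include a short proof, by an induction in the manner of
\citet{gz}.

\begin{lem}\label{lem-policy}
If the system has no exponential solution, then there is $\eta\in(0,1]$ such that
for every $\lambda\in\R^d$, some policy $\sigma_\lambda$ satisfies
\begin{equation}\label{e-policy}
a(c)+\lambda\cdot u(c)\leq-\eta\quad\text{for all circuits $c$ of $\sigma_\lambda$.}
\end{equation}
\end{lem}
\begin{proof}
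Fix $\lambda$, and suppose that every policy has a circuit with
$a(c)+\lambda\cdot u(c)\geq0$. We show by induction on the number of rules
that~\eqref{e-finite} has a nonzero solution.

If there is a single policy, let $i_0,\dots,i_m=i_0$ be such a circuit, and let
$w_1,\dots,w_m$ be the values of $a+\lambda\cdot\pi(s)$ on its arcs. Take
$v_{i_l}=-(w_1+\dots+w_l)$ for $0\leq l<m$, and $-\infty$ elsewhere.

Otherwise, split the rules at some $i$ into two nonempty classes. Keeping only one
class at $i$ gives two smaller systems, which have nonzero solutions $v'$ and $v''$.
If $v'_i=-\infty$, then $v'$ solves the whole system, and likewise for $v''$. If not,
we normalize $v'_i=v''_i=0$. Then $v'\oplus v''$ satisfies both classes of rules at $i$,
as well as the other rules.

Hence, under the assumption of the lemma,
$\theta(\lambda)=\min_\sigma\max_c\big(a(c)+\lambda\cdot u(c)\big)$ is negative for all
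$\lambda$. If some policy has no circuit, there is nothing more to prove. Otherwise,
$\R^d$ is a finite union of closed polyhedra on which $\theta$ is affine. An affine
function which is bounded above on a polyhedron attains its supremum there, so
$\sup\theta<0$.
\end{proof}

\subsection{Walks}\label{sec-walks}
Let $x$ be a solution. A \new{position} is a pair $(g,i)$ such that $g\in H$ and
$x_i(g)$ is finite. After a left translation, any nonzero solution has a position
$(1,i)$. To \new{follow} a policy from $(g,i)$, we choose a triple $(j,s,a)$ attaining
the maximum in the selected rule, and we move to $(gs,j)$. Then
\begin{equation}\label{e-step}
x_j(gs)\geq x_i(g)-a\;,
\end{equation}
so that $(gs,j)$ is again a position, and the walk can be continued.

We erase circuits from the corresponding walk in the graph of the policy as soon as
they are closed. Each step closes at most one circuit. At any time, the arcs used so
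far consist of the erased circuits and of a \new{remaining path} with fewer than $n$
arcs. We write $|\cdot|$ for the Euclidean norm, and we fix $B\geq1$ such that, for
every policy, every walk with at most $n$ arcs has weight and displacement of norm at
most $B$.

Recall that a group is \new{locally finite} if its finitely generated subgroups are
finite.

\begin{lem}\label{lem-finite}
Assume that $[G,G]$ is locally finite. Let $S\subset H$ and $D\subset\Z^d$ be finite.
Then only finitely many elements of $H$ occur in the sequences $1=g_0,g_1,\dots,g_m$
which satisfy $g_l^{-1}g_{l+1}\in S$ and $\pi(g_l)\in D$ for all $l$.
\end{lem}
\begin{proof}
The subgroup $H\cap[G,G]$ has finite index in $N$, so $N$ is locally finite. Choose a
section $\tau:\pi(H)\to H$ with $\tau(0)=1$, and put $h_l=g_l\,\tau(\pi(g_l))^{-1}\in N$.
The elements $h_l^{-1}h_{l+1}$ lie in a finite subset of $N$ which depends only on $S$
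and $D$. So all the $h_l$ lie in one finite subgroup.
\end{proof}

\section{Barriers and the Nullstellensatz for Subquadratic Solutions}
\subsection{A Barrier on a Zonotope}\label{sec-barrier}
In this subsection, the system has no exponential solution, and we fix $\eta$ and the
policies $\sigma_\lambda$ of Lemma~\ref{lem-policy}. Let $U\subset\Z^d$ be the finite set
of displacements of the circuits of all policies. Given an integer $M\geq1$, put
$R=2BM/\eta$, and consider the zonotope
\[
Z=\Big\{\sum_{u\in U}t_uu\;\Big|\;t\in[-R,R]^U\Big\}\;.
\]
For $z\in Z$, we set
\begin{equation}\label{e-psi}
\psi(z)=\min\Big\{\frac{\eta}{2M}\sum_{u}t_u^2\;\Big|\;
t\in[-R,R]^U,\ \sum_ut_uu=z\Big\}\;.
\end{equation}
For $\lambda\in\R^d$, let $t_u(\lambda)$ be the point of $[-R,R]$ nearest to
$(M/\eta)\,\lambda\cdot u$, and let $z(\lambda)=\sum_ut_u(\lambda)u$. The map
$\lambda\mapsto z(\lambda)$ is continuous and bounded. The vector $t(\lambda)$ is the
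unique minimizer of $\frac{\eta}{2M}\sum_ut_u^2-\lambda\cdot\sum_ut_uu$ on the cube. It
therefore attains the minimum which defines $\psi(z(\lambda))$, and
\begin{equation}\label{e-subgrad}
\psi(z)\geq\psi(z(\lambda))+\lambda\cdot(z-z(\lambda))\;,\qquad\forall z\in Z\;.
\end{equation}

\begin{lem}[Barrier Inequality]\label{lem-barrier}
Let $c_1,\dots,c_M$ be circuits of $\sigma_\lambda$, not necessarily distinct. Then
$z'=z(\lambda)+\sum_lu(c_l)$ belongs to $Z$, and
\[
\psi(z')+\sum_la(c_l)\leq\psi(z(\lambda))-\eta M/2\;.
\]
\end{lem}
\begin{proof}
Write $t=t(\lambda)$. We claim that every circuit $c$ of $\sigma_\lambda$, with
displacement $u$, satisfies
\begin{equation}\label{e-claim}
a(c)+\eta t_u/M\leq-\eta\;.
\end{equation}
If $t_u>-R$, then $\eta t_u/M\leq\lambda\cdot u$, and we apply~\eqref{e-policy}. If
$t_u=-R$, the left hand side is at most $B-2B\leq-\eta$.

Let $m_u$ be the number of indices $l$ with $u(c_l)=u$. If $m_u>0$,
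then~\eqref{e-claim} gives $t_u\leq BM/\eta=R/2$, while $m_u\leq M\leq R/2$. Hence $t+m$
lies in the cube, and $z'\in Z$. Using $t+m$ in~\eqref{e-psi}, we get
\begin{align*}
\psi(z')-\psi(z(\lambda))+\sum_la(c_l)
&\leq\sum_l\Big(a(c_l)+\frac{\eta\,t_{u(c_l)}}{M}\Big)+\frac{\eta}{2M}\sum_um_u^2\\
&\leq-\eta M+\eta M/2\;.\qedhere
\end{align*}
\end{proof}

The remaining path of a walk may lead out of $Z$, so we extend the barrier. Let
$p:\R^d\to[0,+\infty)$ be convex, with $p(0)=0$, and define
\[
\varphi(k)=\inf_{z\in Z}\big(\psi(z)+p(k-z)\big)\;.
\]
Then $\varphi\geq0$ and $\varphi(0)=0$. We say that $\lambda$ is \new{adapted} to $k$ if it
is a subgradient of $p$ at $r=k-z(\lambda)$. In that case, adding~\eqref{e-subgrad} to
the subgradient inequality for $p$ gives
\begin{equation}\label{e-attained}
\varphi(k)=\psi(z(\lambda))+p(r)\;.
\end{equation}
A \new{round} from a position $(g,i)$ consists of choosing $\lambda$ adapted to $\pi(g)$
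and following $\sigma_\lambda$ until $M$ circuits have been erased. A round has at most
$n(M+1)$ steps, and during it the value of $\pi$ stays within distance $(M+1)B$ of
$\pi(g)$. The \new{height} of a position $(g,i)$ is $x_i(g)-\varphi(\pi(g))$.

\begin{prop}\label{prop-round}
Let $r=\pi(g)-z(\lambda)$. A round from $(g,i)$ increases the height by at least
\[
\eta M/2-B-\max_{|b|\leq B}\big(p(r+b)-p(r)\big)\;.
\]
\end{prop}
\begin{proof}
Let $(g',i')$ be the final position, $c_1,\dots,c_M$ the erased circuits, and $b$ the
displacement of the remaining path. By~\eqref{e-step},
$x_{i'}(g')\geq x_i(g)-\sum_la(c_l)-B$. With $z'$ as in Lemma~\ref{lem-barrier}, we have
$\pi(g')=z'+r+b$, so that $\varphi(\pi(g'))\leq\psi(z')+p(r+b)$. We conclude by
Lemma~\ref{lem-barrier} and~\eqref{e-attained}.
\end{proof}

\subsection{Quadratic Growth Theorem}
\begin{thm}[Quadratic Growth]\label{th-quad}
Consider a system over $\Z^d$, in any number of unknowns, which has no exponential
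solution. There are constants $\gamma,L_0>0$ with the following property. If
$L\geq L_0$, and if $x:\Z^d\to\rmax^n$ satisfies the rules at all the points $k$ with
$|k|\leq L$, then
\[
\max_{|k|\leq L}\ \max_jx_j(k)\geq\max_ix_i(0)+\gamma L^2\;.
\]
\end{thm}
\begin{proof}
Take $p(r)=|r|^2/2$. Then $\lambda$ is adapted to $k$ when $k=z(\lambda)+\lambda$. Such a
$\lambda=\lambda(k)$ exists, by Brouwer's theorem applied to
$\lambda\mapsto k-z(\lambda)$. We take $\lambda(0)=0$. Put
\[
\kappa=\frac{\eta}{4B}\;,\qquad
C=2B+\kappa+\frac{2B}{\eta}\sum_{u\in U}|u|\;,\qquad M=\lfloor L/C\rfloor\;,
\]
and choose $L_0$ so that $L\geq L_0$ implies $M\geq L/(2C)$ and
$\eta M/4\geq B+B^2/2+1$.

Call $k$ \new{inner} if $|\lambda(k)|\leq\kappa M$. An inner point satisfies
$|k|\leq(C-2B)M$. A round which starts there stays in the ball of radius $CM\leq L$,
where the rules hold. By Proposition~\ref{prop-round}, it increases the height by at
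least
\[
\eta M/2-B-B\kappa M-B^2/2\geq1\;.
\]

Let $x_i(0)$ be finite, and perform successive rounds from $(0,i)$ as long as the
current point is inner. The height is bounded above on the ball, so the process stops,
at a position $(k,j)$ with $|k|\leq L$ and $|\lambda(k)|>\kappa M$. The height has not
decreased, and~\eqref{e-attained} gives
\[
x_j(k)\geq x_i(0)+\varphi(k)\geq x_i(0)+\kappa^2M^2/2\;.
\]
So we can take $\gamma=\kappa^2/(8C^2)$.
\end{proof}

\begin{cor}[Nullstellensatz for Subquadratic Solutions]\label{cor-null}
For a system over $\Z^d$ in any number of unknowns, the following are equivalent:
\begin{enumerate}
\item there is an exponential solution;
\item there is a nonzero solution with $\limsup_{|k|\to\infty}x_i(k)/|k|^2\leq0$ for
all $i$;
\item for arbitrarily large $L$, some $x$ with $\max_ix_i(0)=0$ satisfies the rules and
the bounds $x_j(k)\leq L^{3/2}$ at all the points $k$ with $|k|\leq L$.
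\end{enumerate}
For rational coefficients, deciding these conditions is a problem in NP.
\end{cor}
\begin{proof}
A normalized exponential solution satisfies (2) and (3). Each of (2) and (3) implies
(1) by Theorem~\ref{th-quad}, after a translation in the case of (2). To verify (1),
guess the set of finite entries of $v$ and one maximizing term in each
inequality~\eqref{e-finite} whose left hand side is finite. What remains is an ordinary
linear program in $(\lambda,v)$.
\end{proof}
Condition (3) is the form which the truncated Macaulay system takes for several
unknowns. The upper bound in it cannot be dropped, as we now show.

\subsection{A Two Dimensional Counterexample}\label{sec-2d}
Let $e_1,e_2$ be the canonical basis of $\Z^2$, and consider the system
\begin{subequations}\label{e-ex}
\begin{align}
1+x(k)&\leq x(k+e_1)\oplus x(k+e_2)\;,&
1+x(k)&\leq x(k-e_1)\oplus x(k-e_2)\;,\label{e-exa}\\
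1+y(k)&\leq y(k+e_1)\oplus y(k-e_2)\;,&
1+y(k)&\leq y(k-e_1)\oplus y(k+e_2)\;,\label{e-exb}\\
x(k)&\leq\max_{|b|=1}y(k+b)\;,&
y(k)&\leq\max_{|b|=1}x(k+b)\;.\label{e-exc}
\end{align}
\end{subequations}
Here and below, $\|k\|=\max(|k_1|,|k_2|)$.

\begin{prop}\label{prop-ex}
System~\eqref{e-ex} has no exponential solution, and it has the solution
\[
x(k)=\|k\|^2+|k_1-k_2|\;,\qquad y(k)=\|k\|^2+|k_1+k_2|\;.
\]
\end{prop}
\begin{proof}
By~\eqref{e-exc}, both coordinates of an exponential solution would be finite. If
$\lambda$ is its slope, \eqref{e-exa} says that one of $\lambda_1,\lambda_2$ is at least $1$
and that one is at most $-1$, so $\lambda_1\lambda_2<0$. In the same way, \eqref{e-exb}
gives $\lambda_1\lambda_2>0$, a contradiction.

To check the first rule for the given $x$, we may assume by symmetry that
$k_1\geq k_2$. Passing from $k$ to $k+e_1$ increases $|k_1-k_2|$ by one. It does not
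decrease $\|k\|$, since either $k_1\geq0$ or $\|k\|=|k_2|$. The other rules
in~\eqref{e-exa} and~\eqref{e-exb} follow from $x(-k)=x(k)$ and
$y(k_1,k_2)=x(k_1,-k_2)$. Finally, $k$ has a neighbor $k'$ with $\|k'\|=\|k\|+1$. Both
$x(k')$ and $y(k')$ are at least $(\|k\|+1)^2$, whereas $x(k)$ and $y(k)$ are at most
$\|k\|^2+2\|k\|$.
\end{proof}
Adding unused variables and unknowns (the latter forced to equal $\zero$) shows that
the exponent two in Corollary~\ref{cor-null} is optimal for all $d,n\geq2$.

\section{Groups over Which the Nullstellensatz Holds}
We say that the \new{Nullstellensatz holds} for $(G,n)$ if every system over $G$ in $n$
unknowns which has a nonzero solution has an exponential solution.

\begin{thm}[Classification]\label{th-groups}
Let $G$ be a group and let $n\geq1$. The Nullstellensatz holds for $(G,n)$ if, and only
if, $[G,G]$ is locally finite and either $n=1$ or $G$ has rank at most one.
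\end{thm}
\begin{proof}
\emph{Necessity.} The rule $x_i(g)\leq x_i(g)-1$ forces $x_i=\zero$. So a counterexample
with at most $n$ unknowns gives one with exactly $n$.

Suppose that a finite symmetric set $T\subset[G,G]$ generates an infinite subgroup. By
K\"onig's lemma, there is an injective sequence $g_0,g_1,\dots$ with
$g_m^{-1}g_{m+1}\in T$. Put $x(g_m)=m$, and $x=-\infty$ elsewhere. This is a nonzero
solution of $1+x(g)\leq\max_{t\in T}x(gt)$. There is no exponential solution, since every
morphism $G\to\R$ vanishes on $T$.

Suppose next that $s_1,s_2\in G$ have independent images in $G/[G,G]$. The subgroup
which they generate maps onto $\Z^2$, with $s_l\mapsto e_l$. In~\eqref{e-ex}, replace the
shifts by $\pm e_l$ with right multiplications by $s_l^{\pm1}$. The solution of
Proposition~\ref{prop-ex}, pulled back to this subgroup and extended by $-\infty$, solves
the new system. An exponential solution of the new system would give one
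of~\eqref{e-ex}, with $\lambda_l=\chi(s_l)$.

For the converse, let $[G,G]$ be locally finite. We suppose that a system has no
exponential solution but has a solution $x$ with a position $(1,i)$, and we derive a
contradiction.

\emph{Sufficiency for $n=1$.} Take $M=1$ in \S\ref{sec-barrier}. Every $k\in Z$ is of the
form $z(\lambda(k))$. Indeed, the convex quadratic program~\eqref{e-psi} has linear
constraints, so its equality constraints have a Lagrange multiplier, which we take for
$\lambda(k)$. Every arc is now a circuit. By Lemma~\ref{lem-barrier}, every triple
$(1,s,a)$ of the rule selected by $\sigma_{\lambda(k)}$ satisfies
\begin{equation}\label{e-scalar}
k+\pi(s)\in Z\;,\qquad\psi(k+\pi(s))+a\leq\psi(k)-\eta/2\;.
\end{equation}
Let $F$ be the least subset of $H$ which contains $1$ and which, together with $g$,
contains $gs$ for all these triples, where $k=\pi(g)$. Then $\pi(F)\subset Z$, so $F$ is
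finite by Lemma~\ref{lem-finite}. Consider the linear form
$\ell(x)=\max_{g\in F}\big(x(g)-\psi(\pi(g))\big)$. The selected rules
and~\eqref{e-scalar} give
\begin{equation}\label{e-certificate}
\ell(x)\leq\ell(x)-\eta/2\;.
\end{equation}
This is impossible, since $\ell(x)$ is finite.

\emph{Sufficiency in rank at most one.} Here $d=1$. Take $p(r)=2B|r|$, and take $M$ with
$\eta M/2\geq B+2B^2+1$. We have $Z=[-L,L]$, where $L=R\sum_u|u|$. Since the elements of
$U$ are integers, $z(\pm2B)=\pm L$. For $k>L$ we choose $\lambda=2B$, and for $k<-L$ we
choose $\lambda=-2B$. For $|k|\leq L$ we choose, by continuity, $\lambda\in[-2B,2B]$ with
$z(\lambda)=k$. In each case $\lambda$ is adapted to $k$.

Perform infinitely many rounds from $(1,i)$. By Proposition~\ref{prop-round}, each of
them increases the height by at least one. Since $\varphi\geq0$, the values of $x$ at the
starting positions of the rounds tend to $+\infty$.

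We claim that the values of $\pi$ at these positions are bounded. By~\eqref{e-policy}, a
circuit of $\sigma_{2B}$ satisfies $2B\,u(c)<B$, hence $u(c)\leq0$. So any walk which
follows $\sigma_{2B}$, however long, has displacement at most $B$. Consider a maximal
sequence of consecutive rounds which start above $L$. All of them follow $\sigma_{2B}$,
and the first one starts at a point at most $L+(M+1)B$. Hence they all start at points at
most $L+(M+2)B$. The lower bound is symmetric, which proves the claim. Rounds have
bounded length, so Lemma~\ref{lem-finite} shows that there are only finitely many starting
positions, a contradiction.
\end{proof}

\begin{rem}
Inequality~\eqref{e-certificate} compares a pair of linear forms, as in the separation
theorem of \citet{cgq}, and it is obtained from a finite max-plus combination of
translates of the rules. For $G=\Z^d$, it is a certificate of the kind which appears in
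the primary Nullstellensatz of \citet{gp}.
\end{rem}

\section{Undecidability}
Proposition~\ref{prop-ex} leaves open the possibility of a Nullstellensatz with more
elaborate certificates. In this section we exclude it, by attaching to a two-counter
machine a system which is solvable exactly when the machine halts.

\subsection{Programs with One Rational Register}
A \new{program} has a finite set of states, among which are an initial state $q_0$ and
two \new{terminal} states, denoted $+$ and $-$. Each nonterminal state carries a finite,
possibly empty, list of \new{instructions}. An instruction is a nonempty finite set of
\new{branches} $(\mu,q')$, where $\mu$ is a positive rational number and $q'$ is a state. A
\new{configuration} is a pair $(q,\rho)$, with $\rho$ a positive rational number, and the
branch $(\mu,q')$ leads from it to $(q',\mu\rho)$.

The \new{safe} configurations are defined inductively. The configuration $(+,\rho)$ is
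safe if $\rho>1$, and $(-,\rho)$ is safe if $\rho<1$. For $q$ nonterminal, $(q,\rho)$ is safe
if every instruction of $q$ has a branch which leads to a configuration already known to
be safe. No other configuration is safe.

The next lemma uses the encoding of counters by exponents due to \citet{minsky}, together
with the usual device of letting an opponent challenge a zero test, for which see for
instance \citet{npr}.

\begin{lem}\label{lem-machine}
From a deterministic two-counter machine and an integer $m\geq0$, one can compute a
program in which $(q_0,1)$ is safe if, and only if, the machine halts from the counter
values $(m,0)$. The numbers of states and branches do not depend on $m$.
\end{lem}
\begin{proof}
For each nonempty $P\subset\{2,3\}$, introduce a state $t_P$, with the instruction
$\{(1,+),(1,-)\}$ and, for each $p\in P$, the instruction $\{(1,-),(1/p,t_P)\}$. Then
$(t_P,\rho)$ is safe if $\rho<1$ and unsafe if $\rho=1$. If $\rho>1$, it is safe exactly when
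all the $(t_P,\rho/p)$ are. By induction, $(t_P,\rho)$ is unsafe exactly when $\rho$ is a
product, possibly empty, of elements of $P$.

We represent the counter values $(a,b)$ by $\rho=2^a3^b$, and we name the counters $2$ and
$3$. The states of the machine become states of the program. The new state $q_0$ has the
single instruction $\{(2^m,q_1)\}$, where $q_1$ is the initial state of the machine. The
halting state has no instruction. A state which increments the counter $p$ and goes to
$q'$ has the single instruction $\{(p,q')\}$. A state which goes to $q'$ if the counter $p$
is zero, and otherwise decrements it and goes to $q''$, has the two instructions
\[
\{(1,q'),\ (1,t_{\{2,3\}\setminus\{p\}})\}\quad\text{and}\quad
\{(1/p,q''),\ (1/p,t_{\{2,3\}})\}\;.
\]
At $\rho=2^a3^b$, the second branch is unsafe in the instruction which corresponds to the
true outcome of the test, and it is safe in the other instruction. So a nonhalting
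configuration of the machine is safe exactly when its successor is, and the successor is
then found safe at an earlier stage of the induction. The lemma follows.
\end{proof}

\subsection{The System Attached to a Program}
We work over $\Z^3$, with coordinates $(k_1,k_2,k_3)$. Finitely many rules can require an
unknown to depend only on given integer linear forms: we impose $y(k)\leq y(k+b)$ and
$y(k)\leq y(k-b)$ for $b$ in a basis of the common kernel lattice. We indicate this
requirement by displaying the forms as arguments.

For each state $q$, we take an unknown $x_q(k_1,k_2)$. We require $x_+$ and $x_-$ to
depend only on $k_1-k_2$, with $x_+$ nondecreasing and $x_-$ nonincreasing in this
variable. These conditions are rules too.

For each branch $(\mu,q')$ of each instruction, write $\mu=p'/p$ with integers
$p,p'\geq2$. We introduce eight unknowns private to this branch, and the rules
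\begin{equation}\label{e-branch}
\begin{aligned}
y_0(k_1,k_2)&\leq y_1(k_3,k_2)\oplus z_1(k_1-pk_3)\;,\\
y_1(k_3,k_2)&\leq y_2(k_1,k_2)\oplus z_2(k_3-k_1)\;,\\
y_2(k_1,k_2)&\leq y_3(k_1,k_3)\oplus z_3(k_2-p'k_3)\;,\\
y_3(k_1,k_3)&\leq x_{q'}(k_1,k_2)\oplus z_4(k_3-k_2)\;.
\end{aligned}
\end{equation}
Their purpose is to divide $k_1$ by $p$ and $k_2$ by $p'$, with $k_3$ as a work space. For
each instruction of a state $q$, we impose
\begin{equation}\label{e-instruction}
x_q(k_1,k_2)\leq\bigoplus y_0(k_1,k_2)\;,
\end{equation}
where the sum is over the branches of this instruction. We denote by $\Sigma_0$ the system
obtained so far. The system $\Sigma$ has two more unknowns, $w(k_1,k_2,k_3)$ and
$z_0(k_1-k_2,k_3)$, and the further rules
\begin{equation}\label{e-start}
1+w(k)\leq w(k+(1,1,0))\;,\qquad
w(k)\leq x_{q_0}(k_1,k_2)\oplus z_0(k_1-k_2,k_3)\;.
\end{equation}

\begin{prop}\label{prop-unsafe}
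If $(q_0,1)$ is unsafe, then $w=\zero$ in every solution of $\Sigma$.
\end{prop}
\begin{proof}
Suppose that $w(a,b,c)$ is finite. The function $z_0$ is constant in the direction
$(1,1,0)$, so~\eqref{e-start} gives
\begin{equation}\label{e-unbounded}
x_{q_0}(a+m,b+m)\to+\infty\quad\text{as }m\to+\infty\;.
\end{equation}
Put $\beta=\max(2,|a|,|b|)$. Choose a real number $C$ which bounds from above:
\begin{itemize}
\item the values $z_l(t)$ of each branch, for $1\leq l\leq4$ and $0\leq t<\max(p,p')$;
\item the values $x_q(k)$, for all $q$ and all $k\in\Z^2$ with $\|k\|\leq\beta+1$;
\item $x_+$ on $\{k_1-k_2\leq2\beta\}$, and $x_-$ on $\{k_1-k_2\geq-2\beta\}$.
\end{itemize}
The last bounds exist by monotonicity. Apply the four rules~\eqref{e-branch} in turn,
each at a point where the argument of $z_l$ is a remainder modulo $p$, $1$, $p'$ and $1$
respectively. This gives
\begin{equation}\label{e-divide}
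y_0(k_1,k_2)\leq C\oplus x_{q'}\big(\lfloor k_1/p\rfloor,\lfloor k_2/p'\rfloor\big)\;.
\end{equation}

We claim that $x_q(k)\leq C$ whenever $\|k-v\|\leq\beta$ for a vector $v$ with positive
rational entries such that $(q,v_1/v_2)$ is unsafe. We argue by induction on the least
integer $h\geq0$ with $\|v\|\leq2^h$. If $h=0$, or if $q$ is terminal, the claim follows from
the choice of $C$. Otherwise, $q$ has an instruction all of whose branches lead to unsafe
configurations. For such a branch, put $v'=(v_1/p,v_2/p')$ and
$k'=(\lfloor k_1/p\rfloor,\lfloor k_2/p'\rfloor)$. Then $(q',v'_1/v'_2)$ is unsafe,
$\|v'\|\leq2^{h-1}$, and $\|k'-v'\|\leq\beta/2+1\leq\beta$. So $x_{q'}(k')\leq C$, and the claim
follows from~\eqref{e-instruction} and~\eqref{e-divide}.

For $q=q_0$ and $v=(m,m)$, the claim contradicts~\eqref{e-unbounded}.
\end{proof}

To construct solutions, we say that $\xi:\Z^2\to\rmax$ has \new{direction} $\rho>0$ if,
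along every sequence which tends to infinity in its support, both coordinates tend to
$+\infty$ and $k_1/k_2$ tends to $\rho$. No condition is put on the size of $\xi$.

\begin{lem}\label{lem-split}
Let $\xi$ have direction $\rho$, and let $p\geq1$ be an integer. There are $z:\Z\to\rmax$,
and $y:\Z^2\to\rmax$ of direction $\rho/p$, such that
\[
\xi(a,c)\leq y(b,c)\oplus z(a-pb)\;,\qquad\forall a,b,c\in\Z\;.
\]
\end{lem}
\begin{proof}
Put
\begin{align*}
z(t)&=\max\set{\xi(a,c)}{\|(a,c)\|\leq t^2}\;,\\
y(b,c)&=\max\set{\xi(a,c)}{a\in\Z,\ (a-pb)^2<\|(a,c)\|}\;.
\end{align*}
Both maxima are over finite sets, and one of them contains the term $\xi(a,c)$ when
$t=a-pb$. If $(b,c)$ tends to infinity in the support of $y$, a corresponding pair $(a,c)$
tends to infinity in the support of $\xi$. Then $c\to+\infty$, $a/c\to\rho$ and
$a-pb=O(\sqrt c)$, so that $b/c\to\rho/p$.
\end{proof}
The same statement holds with the two coordinates exchanged, the new direction being
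$p\rho$.

\begin{lem}\label{lem-safe}
If $(q,\rho)$ is safe and $\xi$ has direction $\rho$, then $\Sigma_0$ has a solution with
$x_q\geq\xi$.
\end{lem}
\begin{proof}
We follow the inductive definition of safety. If $q=+$, then $\rho>1$, so $k_1-k_2$ tends
to $+\infty$ on the support of $\xi$. Hence
$x_+(k)=\sup\set{\xi(l)}{l_1-l_2\leq k_1-k_2}$ involves only finitely many finite terms.
Setting the other unknowns to $\zero$ gives a solution. The case $q=-$ is symmetric.

Let $q$ be nonterminal. In each instruction of $q$, choose a branch $(\mu,q')$ such that
$(q',\mu\rho)$ was found safe earlier. For this branch, take $y_0=\xi$. Four applications of
Lemma~\ref{lem-split} give $y_1,y_2,y_3,z_1,\dots,z_4$, and a function $\xi'$ of direction
$\mu\rho$, which satisfy~\eqref{e-branch} with $\xi'$ in the place of $x_{q'}$. By induction,
there is a solution of $\Sigma_0$ with $x_{q'}\geq\xi'$.

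Let $X^0$ assign $\xi$ to $x_q$, the functions just constructed to the unknowns of the chosen
branches, and $\zero$ to the other unknowns. Let $X$ be the supremum of $X^0$ and of the
finitely many solutions given by induction. In every rule, the left hand side evaluated at
$X^0$ is at most the right hand side evaluated at $X$, by construction. The same is true of
each of the other terms of the supremum, since they are solutions. So $X$ is a solution.
\end{proof}

\begin{prop}\label{prop-safe}
If $(q_0,1)$ is safe, then for every $f:\Z^3\to\rmax$ supported in $\{k_1\geq0\}$, the system
$\Sigma$ has a solution with $w\geq f$.
\end{prop}
\begin{proof}
Put $w(k)=\max_{m\geq0}\big(m+f(k-m(1,1,0))\big)$. This maximum has finitely many finite
terms. The function $w$ is supported in $\{k_1\geq0\}$ and satisfies the first rule
of~\eqref{e-start}. Put also
\begin{align*}
z_0(b,c)&=\max\set{w(a,a-b,c)}{0\leq a\leq b^2+c^2}\;,\\
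\xi(k_1,k_2)&=\max\set{w(k_1,k_2,c)}{c\in\Z,\ (k_1-k_2)^2+c^2<k_1}\;.
\end{align*}
These maxima are over finite sets, and $w(k)\leq\xi(k_1,k_2)\oplus z_0(k_1-k_2,k_3)$. The
support of $\xi$ lies in $\{(k_1-k_2)^2<k_1\}$, so $\xi$ has direction $1$.
Lemma~\ref{lem-safe} provides the other unknowns.
\end{proof}

\subsection{Application: Absence of Finite Certificates}
\begin{thm}[Undecidability]\label{th-undec}
There is an integer $n$ such that, among the systems in at most $n$ unknowns whose rules
have coefficients in $\{0,-1\}$, neither of the following sets is recursively enumerable:
\begin{enumerate}
\item the systems over $\Z^3$ which have no real-valued solution;
\item the systems over $\Z^4$ which have no nonzero solution.
\end{enumerate}
In particular, both solvability problems are undecidable.
\end{thm}
\begin{proof}
By \citet{minsky}, there is a deterministic two-counter machine for which the set of $m$
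such that it does not halt from $(m,0)$ is not recursively enumerable. Let $\Sigma$ be
attached to the program of Lemma~\ref{lem-machine}. It is computable from $m$, and its
number of unknowns does not depend on $m$.

(1) If the machine does not halt, $\Sigma$ has no real-valued solution, by
Proposition~\ref{prop-unsafe}. If it halts, Proposition~\ref{prop-safe} gives a solution
with $w\neq\zero$. Another solution has $w=\zero$ and all the other unknowns identically $0$.
Lemma~\ref{lem-real}, applied to the supremum of the two, gives a real-valued solution.

(2) Let $\widetilde\Sigma$ be a copy of $\Sigma$, with new unknowns, in which every shift is
replaced by its opposite. Its solutions are those of $\Sigma$ composed with $k\mapsto-k$. On
$\Z^3\times\Z$, impose $\Sigma$ and $\widetilde\Sigma$ on each level $\Z^3\times\{t\}$,
together with the rule
\begin{equation}\label{e-restart}
y(k,t)\leq w(k,t+1)\oplus\widetilde w(k,t+1)
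\end{equation}
for every unknown $y$ of either system. If the machine does not halt, then
$w=\widetilde w=\zero$ by Proposition~\ref{prop-unsafe}, and~\eqref{e-restart} forces all the
unknowns to equal $\zero$.

If it halts, we take $\zero$ on the negative levels and any nonzero solution of $\Sigma$ and
$\widetilde\Sigma$ on level $0$. Once level $t\geq0$ is defined, let $f$ be the supremum of
all the unknowns on that level. By Proposition~\ref{prop-safe} and its mirror image, we can
choose level $t+1$ so that $w\geq f$ on $\{k_1\geq0\}$ and $\widetilde w\geq f$ on
$\{k_1\leq0\}$. This defines a nonzero solution.
\end{proof}

\begin{rem}
Both statements persist in higher dimensions, since unused variables do not affect
solvability. By Theorem~\ref{th-groups} and Corollary~\ref{cor-null}, the existence of a
nonzero solution of a system over $\Z^d$ with rational coefficients is a problem in NP when
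$d=1$ or $n=1$. We do not know whether the dimensions $3$ and $4$ in Theorem~\ref{th-undec}
are the least possible, nor whether two unknowns suffice for undecidability.
\end{rem}

\end{document}
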